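\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\vv{{\bf v}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cX{{\cal X}}
\def\cB{{\cal B}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\def\cR{{\cal R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\emph{#1}}\par\nopagebreak\smallskip\noindent\ignorespaces}

\begin{document}

\title{How many convex programs does exact MIMO ML detection need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic's Controlled Loosening-up (CLuP) algorithm attacks maximum-likelihood (ML) detection in binary Gaussian MIMO systems with a short sequence of convex programs. Its complexity analysis raised the question of how few such iterations can produce the exact ML solution. We prove lower bounds for every detector of this kind. The detector accesses the $m\times n$ channel matrix $A$ only through exact minimizers of adaptively chosen convex functions of $(\x,A\x)$ or $(\lambda,A^T\lambda)$, and may compute without limit in between. No smoothness, separability or conditioning is assumed.

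Fix any ratio $\alpha=m/n$ and any signal-to-noise ratio (SNR), and let $n$ be large. After $k\leq c(n/\log^2n)^{1/3}$ programs, except with probability $e^{-cn/k}$, the output differs from the ML vector in at least $cn/(k\log 2k)$ bits and misses the optimal squared residual by at least $cn/(k^2\log 2k)$. In particular, no fixed number of iterations solves the ML problem at a fixed SNR. At SNR $\beta\log n$ with $\beta<1$, at least $n^{(1-\beta)/3-o(1)}$ programs are needed. If $\beta>1$ and $\alpha>1/2$, one quadratic program and a bounded number of matrix--vector products return the ML vector with probability tending to one. For $\alpha>1/2$, the first-order SNR threshold for exact ML in boundedly many iterations is therefore $\log n$, half of the threshold for error-free detection.

\vspace*{0.2in} \noindent {\bf Index Terms: Controlled Loosening-up (CLuP); ML detection; MIMO systems; Oracle complexity; Random determinants}.

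\section{Introduction}
\label{sec:intro}

We consider the linear MIMO system
\begin{equation}\label{eq:model}
\y=A\x_{sol}+\sigma\vv ,
\end{equation}
where $A\in\mR^{m\times n}$ and $\vv\in\mR^m$ have independent standard normal entries, $m=\lfloor\alpha n\rfloor$ for a fixed $\alpha>0$, and $\x_{sol}$ is any fixed element of $\cX=\{-\frac1{\sqrt n},\frac1{\sqrt n}\}^n$. The SNR is $\rho=m/(n\sigma^2)$. The ML detector returns the almost surely unique vector
\begin{equation}\label{eq:ml}
\x_{ML}=\arg\min_{\x\in\cX}H(\x),\qquad H(\x)=\|\y-A\x\|^2 .
\end{equation}
This problem is NP-hard in the worst case \cite{Verdu}, and sphere decoding takes exponential expected time at fixed SNR \cite{JO}. For square systems, Papailiopoulos \cite{Pap} recently showed how to recover $\x_{sol}$ in polynomial time when $\rho\geq2\log n$. To first order, this is the SNR at which ML stops making errors. Below it, solving (\ref{eq:ml}) is a different task from finding $\x_{sol}$.

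The CLuP algorithm \cite{StoIntro} was proposed for (\ref{eq:ml}) at constant SNR. Given a radius $r$, it iterates
\begin{equation}\label{eq:clup}
\x^{(i+1)}\ \propto\ \arg\max\left\{(\x^{(i)})^T\x:\ \|\y-A\x\|\leq r,\ \x\in\left[-\tfrac1{\sqrt n},\tfrac1{\sqrt n}\right]^n\right\}.
\end{equation}
Its complexity analysis \cite{StoCompl} sets two goals: to solve (\ref{eq:ml}) exactly, and to do so as cheaply as possible. Cost is measured by the number of convex programs. From random duality calculations and simulations, \cite{StoCompl} concludes that a fixed number of them, often at most ten, gives ML performance. It ends with a challenge: can a simpler algorithm reach the exact ML in still fewer iterations?

We study this question for all algorithms built from convex programs, taking ``exact'' to mean that (\ref{eq:ml}) is solved. A \emph{call} consists of a closed proper convex function $F$, possibly taking the value $+\infty$, and one of the two programs
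\begin{equation}\label{eq:call}
\min_{\x\in\mR^n}F(\x,A\x),\qquad\qquad \min_{\lambda\in\mR^m}F(\lambda,A^T\lambda).
\end{equation}
The answer is the exact optimal pair $(\x,A\x)$ or $(\lambda,A^T\lambda)$, taken of least norm if there are ties. If no optimal pair exists, the answer says so. A \emph{$k$-iteration detector} knows $\y$ and the model parameters, makes at most $k$ calls, and outputs $\hat\x\in\cX$. Each call, and the output, may be any Borel function of $\y$, an independent random seed and the earlier answers. (For this purpose, $F$ is encoded by a sequence of affine functions whose supremum is $F$.)

One step of (\ref{eq:clup}) is one call. So is a box relaxation, a LASSO, a regularized least-squares solve, or a product with $A$ or $A^T$. Lagrange multipliers cost one more call, since the two forms in (\ref{eq:call}) are dual to each other. With $n$ calls a detector can read $A$ and then solve (\ref{eq:ml}) by exhaustive search. We prove the following.

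\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{The number of convex iterations needed for the exact ML}
\begin{enumerate}
\item \emph{Fixed $\alpha$ and $\sigma$ (Theorem \ref{thm:fixed}).} For large $n$ and $k\leq c(n/\log^2n)^{1/3}$, every $k$-iteration detector satisfies, with probability at least $1-e^{-cn/k}$,
\[
d_H(\hat\x,\x_{ML})\geq\frac{cn}{k\log2k},\qquad H(\hat\x)-H(\x_{ML})\geq\frac{cn}{k^2\log2k}.
\]
\item \emph{$\rho=\beta\log n$ with $\beta<1$ (Theorem \ref{thm:below}).} Finding $\x_{ML}$ with non-vanishing probability takes at least $n^{(1-\beta)/3-o(1)}$ iterations.
\item \emph{$\rho=\beta\log n$ with $\beta>1$, and $\alpha>1/2$ (Theorem \ref{thm:above}).} A bounded number of iterations finds $\x_{ML}$ with probability $1-o(1)$.
\end{enumerate}
\end{minipage}}
\end{center}
Here $d_H$ is the Hamming distance. The lower bounds use no complexity assumption. They hold for each fixed $\x_{sol}$, and hence even for a detector that is told $\x_{sol}$.

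Three lines of earlier work are closest. Celentano and Montanari \cite{CM} bound the estimation error of a single convex program. Celentano, Cheng, Pananjady and Verchand \cite{CCPV} prove a state evolution for sequences of smooth, strongly convex--concave programs. Neither result concerns the computation of $\x_{ML}$. Lower bounds for adaptive matrix--vector queries appear in \cite{SER,BHSW,DEM}. They do not transfer to (\ref{eq:call}), since one call solves a linear system, which can take order $n$ such queries \cite{BHSW}. Finally, \cite{HS,GHLS} prove hardness of finding stable local optima and isolated solutions in related random models. Those results concern algorithms that are stable under perturbations of the input, whereas our detectors may be arbitrarily discontinuous.

The proof has three parts. Section \ref{sec:one} shows that $k$ calls leave all but a low-rank part of $A$ Gaussian, up to a weight made of $k$ squared determinants. Section \ref{sec:k} shows that the detector can hardly tell whether this unexplored part has been slightly enlarged. Enlarging it turns a nearly optimal output into one that wins by a margin in all but $O(k)$ directions, and Gaussian noise is very unlikely to give such a margin to a word far from $\x_{sol}$. Section \ref{sec:ml} applies this to $\x_{ML}$, which is far from $\x_{sol}$ when $\rho$ is below the threshold, and analyzes an algorithm above the threshold. A discussion and concluding remarks follow.

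Throughout, $n$ is large, $\|\cdot\|$ is the Euclidean or operator norm, and $P_U$ and $P_U^\perp$ are the projections onto a subspace $U$ and its orthogonal complement. The positive constants $c,C$ may change from line to line. In Sections \ref{sec:one} and \ref{sec:k} they depend only on $\alpha$, and $\cX$ may be any finite subset of the unit ball that contains $\x_{sol}$.

\section{Convex iterations -- what a single iteration reveals}
\label{sec:one}

As in \cite{StoCompl}, we merge the channel and the noise:
\[
G=[A\ \ \vv],\qquad \z(\x)=\begin{bmatrix}\x_{sol}-\x\\ \sigma\end{bmatrix},\qquad H(\x)=\|G\z(\x)\|^2 .
\]
We now describe the law of $G$ given the detector's history. For matrix--vector products this is the usual Gaussian conditioning \cite{Bolt}. For a convex program we add a change of variables in the optimality conditions, a device also used in private and selective inference \cite{CMS,Tian}.

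\step{1. First step -- Forming the class of conditional laws}
Let $\cP_k$ be the closed convex cone generated by the polynomials
\begin{equation}\label{eq:gen}
B\mapsto\prod_{t=1}^k\det(M_t+L_tBR_t)^2,
\end{equation}
where $M_t,L_t,R_t$ are arbitrary real matrices of compatible sizes. These polynomials have degree at most $2km$, so the cone is finite dimensional. It is preserved by substitutions $B\mapsto B_0+LBR$, and $\cP_k\cP_1\subseteq\cP_{k+1}$.

Given subspaces $U\subseteq\mR^m$ and $V\subseteq\mR^{n+1}$, let $\cB=\{B:B=P_U^\perp BP_V^\perp\}$, with its standard Gaussian measure $\gamma$. A \emph{state of order $k$} is a tuple $\omega=(U,V,G_0,p)$ such that
\[
G_0\perp\cB,\qquad p\in\cP_k,\qquad p(B)=p(P_U^\perp BP_V^\perp),\qquad \int_{\cB}p\,d\gamma=1 .
\]
We write $\nu_\omega$ for the law of $G_0+B$ when $B$ has law $p\,d\gamma$.

Suppose $G\sim\nu_\omega$, and condition on $G\z$ and $G^T\lambda$ for fixed vectors $\z,\lambda$. This restricts the density to an affine subspace. Almost surely the result is again a state of order $k$, with subspaces $U+\mR\lambda$ and $V+\mR\z$. We call this \emph{linear conditioning}. In particular, given $\y$ and the seed, $G$ is in a state of order $0$ with $\dim U=0$ and $\dim V=1$.

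\step{2. Second step -- Handling a smooth program}
Let $G\sim\nu_\omega$ with $\omega$ of order $k$, and let $F$ be $C^2$ and strongly convex. We treat the first form in (\ref{eq:call}); the second is symmetric. Draw an independent Gaussian vector $(\xi,\zeta)\in\mR^n\times\mR^m$ with covariance $\kappa I$ and density $\varphi$. Let $w=(\x,u)$ minimize $F(\x,u)-\xi^T\x$ subject to $u=A\x+\zeta$. The optimality conditions are
\[
T_A(w):=\big(\nabla_\x F(w)+A^T\nabla_uF(w),\ u-A\x\big)=(\xi,\zeta).
\]
They have exactly one solution for each $(\xi,\zeta)$. Thus $T_A$ is a $C^1$ bijection, and its Jacobian determinant is
\[
J_w(A)=\det\left(\begin{bmatrix}I\\A\end{bmatrix}^T\nabla^2F(w)\begin{bmatrix}I\\A\end{bmatrix}\right)>0 .
\]
Take a square root of $\nabla^2F(w)$ and apply the Cauchy--Binet formula. This writes $J_w(A)$ as a sum of terms $\det(M+LA)^2$, so $J_w\in\cP_1$ as a function of $G$.

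Given $G$, the vector $w$ has density $\varphi(T_A(w))J_w(A)$. By Bayes' formula, the law of $G$ given $w$ is proportional to $\varphi(T_A(w))J_w(A)\,\nu_\omega(dG)$. The first factor depends on $G$ only through $A\x$ and $A^T\lambda$, where $\lambda=\nabla_uF(w)$. It becomes constant once we also condition on $A\x$ and $G^T\lambda$. We are then in a state of order $k+1$, and each of $U,V$ has gained at most one dimension.

\step{3. Third step -- Handling an arbitrary program}
Let $\tau$ be the history, and suppose that the law of $G$ given $(\tau,\omega)$ is $\nu_\omega$ for a random state $\omega$ of order $k$. Let the next call be $F=\sup_ia_i$ with $a_i$ affine. Apply the second step to
\[
F_{j,\mu}(w)=\frac1j\log\sum_{i\leq j}e^{ja_i(w)}+\mu\|w\|^2,
\]
and record $(w,F_{j,\mu}(w))$ as a point of the one-point compactification of $\mR^{n+m+1}$. Let $\kappa\to0$, then $j\to\infty$, then $\mu\to0$.

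The first limit removes the perturbation $(\xi,\zeta)$. For the second, note that the logarithmic term is within $(\log j)/j$ of $\max_{i\leq j}a_i$, which increases to $F$, and that the quadratic term makes sublevel sets compact. So the record tends to the minimizer and minimum of $F+\mu\|\cdot\|^2$ on the graph of $A$, or to $\infty$ if the program is infeasible. In the third limit the minimizer tends to the least-norm optimal pair if there is one. Otherwise it tends to $\infty$, since a finite limit point would be optimal. Hence the iterated limit $\mathsf a$ encodes exactly the answer to the call. A diagonal sequence of records $\mathsf a_l$ converges to $\mathsf a$ in probability.

Let $\omega_l$ be the corresponding states of order $k+1$. Their laws are tight: the subspaces range over a compact set, $\|G_0\|_F\leq\|G\|_F$, and nonnegative polynomials of bounded degree and Gaussian mean one form a compact set. Pass to a weak limit $(G,\tau,\mathsf a,\omega')$ of $(G,\tau,\mathsf a_l,\omega_l)$. The set of states is closed and $\omega\mapsto\nu_\omega$ is weakly continuous. Therefore the identity
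\[
\mE[f(G)g(\tau,\mathsf a_l,\omega_l)]=\mE[\nu_{\omega_l}(f)\,g(\tau,\mathsf a_l,\omega_l)]
\]
passes to the limit for bounded continuous $f,g$. The triple $(G,\tau,\mathsf a)$ has the law produced by the exact call, and the law of $G$ given $(\tau,\mathsf a,\omega')$ is $\nu_{\omega'}$. The dimension bounds persist in the limit.

Repeating the three steps gives the following.

\begin{theorem}[The channel after $k$ iterations]\label{thm:state}
Let $\hat\x$ be the output of a $k$-iteration detector. On an enlarged probability space there is a random state $\omega=(U,V,G_0,p)$ of order $k$ such that the law of $G$ given $(\hat\x,\omega)$ is $\nu_\omega$, and
\[
\dim U\leq2k+3,\qquad \z(\hat\x),\z(\x_{sol})\in V,\qquad G_0=P_UG .
\]
\end{theorem}
\begin{proof}
After $k$ calls, $\dim U\leq k$ and $\dim V\leq k+1$. By linear conditioning, first add $\z(\hat\x)$ and $\z(\x_{sol})$ to $V$, and then add the now known subspace $GV$ to $U$. Then $P_U^\perp GP_V=0$, so $G_0=G-P_U^\perp GP_V^\perp=P_UG$.
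\end{proof}

\section{Convex iterations -- what $k$ iterations can achieve}
\label{sec:k}

\step{1. First step -- Handling one determinant}
The weight $p$ can have degree of order $kn$, so general bounds for Gaussian polynomials are too weak. We use a version of the classical product-of-chi-squares formula for Gaussian determinants that is uniform over all shifts.

\begin{lemma}\label{lem:det}
Let $M$ be any $j\times j$ matrix with $j\leq n+1$, and let $B,Z$ be independent standard Gaussian $j\times j$ matrices. Set $J_\eta=\mE_Z\det(M+B+\eta Z)^2$ and $Y_\eta=J_\eta/\mE J_\eta$. For $1\leq q\leq2n$ and $\eta=n^{-12}$,
\[
\text{\rm(a)}\ \ \mE Y_0^q\leq e^{Cq^2\log n},\qquad
\text{\rm(b)}\ \ \mE Y_0^{-1/8}\leq n^C,\qquad
\text{\rm(c)}\ \ \mE Y_\eta^{-q}\leq e^{Cq^2\log^2n}.
\]
\end{lemma}
\begin{proof}
Suppose a square matrix has independent columns $N(X_l,\sigma_l^2I)$. Expand its determinant by multilinearity. The cross terms in the square have mean zero, so the expected squared determinant is
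\begin{equation}\label{eq:second}
\sum_{S\subseteq\{1,\dots,j\}}\pi(S),\qquad \pi(S)=|S|!\,\Big(\prod_{l\in S}\sigma_l^2\Big)\vol(X_l:l\notin S)^2 .
\end{equation}
Here $\vol$ is the volume of the spanned parallelepiped.

Let $\eta\in\{0,n^{-12}\}$. We reveal the columns of $B$ one at a time, in an adaptive order. Suppose $i$ columns remain. The conditional mean $\bar J$ of $J_\eta$ is given by (\ref{eq:second}), with $\sigma_l^2=\eta^2$ for revealed columns and $\sigma_l^2=1+\eta^2$ for the others. For an unrevealed index $u$, let $a^TQ_ua$ be the same expectation with column $u$ replaced by a fixed vector $a$. Adjoining $a$ multiplies a volume by at most $\|a\|$, and $\sigma_u\geq1$. Hence
\[
\|Q_u\|\leq\sum_{S\ni u}\frac{\pi(S)}{|S|},\qquad\text{and so}\qquad\sum_{u\ {\rm unrevealed}}\|Q_u\|\leq\bar J .
\]
Reveal next a column $g$ whose index $u$ satisfies $\|Q_u\|\leq\bar J/i$. This multiplies the conditional mean by
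\[
W_i=\big((M_u+g)^TQ_u(M_u+g)+\eta^2\tr Q_u\big)/\bar J .
\]
Thus $Y_\eta=\prod_{i\leq j}W_i$, and it suffices to bound the conditional moments of each $W=W_i$ and multiply.

Conditionally, $\mE W=1$, and $X=\sqrt W-1$ is an $i^{-1/2}$-Lipschitz function of $g$. The Gaussian Poincar\'e and concentration inequalities give $-1/i\leq\mE X\leq0$ and $\mE e^{t(X-\mE X)}\leq e^{t^2/(2i)}$. So $\mE W^q\leq\mE e^{2qX}\leq e^{2q^2/i}$, which proves (a).

When $X\geq-1/2$ we have $W^{-q}\leq e^{-2qX+2qX^2}$. Also $\mP(X<-1/2)\leq e^{-i/32}$ for $i\geq4$. By the Cauchy--Schwarz inequality, for any $q>0$ and $i\geq C(1+q)$,
\begin{equation}\label{eq:neg}
\mE W^{-q}\leq e^{C(q+q^2)/i}+e^{-i/64}(\mE W^{-2q})^{1/2}.
\end{equation}
A nonnegative quadratic polynomial of a Gaussian vector with mean one satisfies $\mP(W\leq t)\leq C\sqrt t$ \cite{CW}. Hence $\mE W^{-1/4}\leq C$, and (\ref{eq:neg}) gives $\mE W^{-1/8}\leq e^{C/i}$ for all $i$. This proves (b).

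For (c), use
\[
\bar J=M_u^TQ_uM_u+(1+\eta^2)\tr Q_u\leq2(M_u+g)^TQ_u(M_u+g)+2(1+\|g\|^2)\tr Q_u .
\]
It gives $1/W\leq2+2\eta^{-2}(1+\|g\|^2)$, so $\mE W^{-2q}\leq n^{Cq}$. For $i\leq C'q\log n$ we use only $\mE W^{-q}\leq n^{Cq}$. For larger $i$, with $C'$ large enough, (\ref{eq:neg}) is at most $e^{Cq^2/i}+1/n$. The product of these bounds gives (c).
\end{proof}

\step{2. Second step -- Rescaling the unexplored part}
The next lemma compares the weight at three scales. In it, $B$ is standard Gaussian on $\cB$.

\begin{lemma}\label{lem:scale}
Let $1\leq k\leq n$, $p\in\cP_k$ and $s>0$. Let $\cS\subseteq\{B\in\cB:\|B\|\leq n\}$ be Borel, and let $\cS^+$ be its open $n^{-10}$-neighborhood in $\cB$ for the operator norm. Then
\[
\big(\mE[p(B)1_{\cS}(B)]\big)^4\leq e^{Ck^2\log^2n}\,\big(\mE p(B)\big)^2\;\mE p(B/s)\;\mE[p(sB)1_{\cS^+}(B)].
\]
\end{lemma}
\begin{proof}
After taking fourth roots, H\"older's inequality shows that the claim is preserved by nonnegative combinations of weights. It is also preserved by limits. So we may assume that $p=\prod_tJ_t$ is of the form (\ref{eq:gen}) with every $M_t$ invertible.

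Identify $\cB$ with a full space of matrices by choosing orthonormal bases of $U^\perp$ and $V^\perp$. If $R'\Sigma L'^T$ is a reduced singular value decomposition of $RM^{-1}L$, then
\[
\det(M+LBR)=\det M\,\det\Sigma\,\det(\Sigma^{-1}+L'^TBR'),
\]
and $L'^TBR'$ is a square standard Gaussian matrix. Lemma \ref{lem:det} thus applies to each $J_t(sB)$, for every $s>0$.

Put $h(s)=\prod_t\mE J_t(sB)$. By (\ref{eq:second}) this is a polynomial in $s$ with nonnegative coefficients, so
\begin{equation}\label{eq:logcvx}
h(1)^2\leq h(s)h(1/s).
\end{equation}
The Cauchy--Schwarz and H\"older inequalities, and Lemma \ref{lem:det}(a) with $q=2k$, give
\begin{equation}\label{eq:up}
\big(\mE[p(B)1_\cS(B)]\big)^2\leq\gamma(\cS)\,\mE p(B)^2\leq e^{Ck^2\log n}h(1)^2\gamma(\cS).
\end{equation}

For a bound in the other direction, let $Z$ be an independent copy of $B$, let $\eta=n^{-12}$, and set $B'=(B+\eta Z)/\sqrt{1+\eta^2}$. This matrix is again standard Gaussian. Put $\tilde J_t(B)=\mE_ZJ_t(sB')$. Condition on $B$ and apply Lemma \ref{lem:det}(b) to $Z$. By Markov's inequality and a union bound, with probability at least $1/2$ we have both $\|Z\|\leq n$ and $J_t(sB')\geq n^{-C}\tilde J_t(B)$ for all $t$. On this event, $B\in\cS$ implies $B'\in\cS^+$. Therefore
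\begin{equation}\label{eq:low}
\mE[p(sB')1_{\cS^+}(B')]\geq\frac{n^{-Ck}}2\,\mE\Big[1_\cS\prod_t\tilde J_t\Big]
\geq\frac{n^{-Ck}}2\,\frac{\gamma(\cS)^2}{\mE\prod_t\tilde J_t^{-1}}
\geq e^{-Ck^2\log^2n}h(s)\gamma(\cS)^2 .
\end{equation}
The last step uses H\"older's inequality and Lemma \ref{lem:det}(c) with $q=k$.

Applied to the whole ball $\{\|B\|\leq n\}$, (\ref{eq:low}) also bounds $h(1)$ and $h(1/s)$ by $e^{Ck^2\log^2n}$ times $\mE p(B)$ and $\mE p(B/s)$, respectively. Now square (\ref{eq:up}), bound one factor $h(1)^2$ by (\ref{eq:logcvx}), and use these bounds together with (\ref{eq:low}).
\end{proof}

\step{3. Third step -- Ruling out a wrong decision with a margin}
In this step $A$ is fixed and only $\vv$ is random. Say that $\x\in\cX$ \emph{has an $(\epsilon,d,\Delta)$-margin} if some subspace $U$ of dimension at most $d$ satisfies
\begin{equation}\label{eq:margin}
H(\x')-H(\x)\geq\epsilon\|P_U^\perp A(\x'-\x)\|^2-\Delta\qquad\text{for all }\x'\in\cX .
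\end{equation}
The subspace may depend on all the data. Let
\[
N_A(r)=\max_{\x\in\cX}\#\{\x'\in\cX:\|A(\x'-\x)\|\leq r\}.
\]
The following lemma is in the spirit of the multiple-valley results for spin glasses \cite{Chat}. It says that a nearly optimal word far from $\x_{sol}$ has close competitors in many directions.

\begin{lemma}\label{lem:margin}
Let $\|A\|\leq n$, $0<\epsilon\leq1$, $d\geq1$ and $n^{-5}\leq\Delta\leq D^2/4$. The probability that some $\x$ with $\|A(\x-\x_{sol})\|\geq D$ has an $(\epsilon,d,\Delta)$-margin is at most
\[
N_A\big(16\sqrt{\Delta/\epsilon}\big)\exp\left(Cd\log n-\frac{\epsilon D^2}{1024\,\sigma^2}\right).
\]
\end{lemma}
\begin{proof}
Consider only words $\x$ for which $a_\x=A(\x-\x_{sol})$ has norm at least $D$. Let $\Omega_\x$ be the closed set of noise vectors $e=\sigma\vv$ for which $\x$ has the margin. Let $\phi$ be the density of $e$, and set $t=\epsilon/256$.

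Taking $\x'=\x_{sol}$ in (\ref{eq:margin}) gives $2e^Ta_\x\geq\|a_\x\|^2-\Delta\geq\frac34\|a_\x\|^2$ on $\Omega_\x$. Hence $\|e-ta_\x\|^2\leq\|e\|^2-tD^2/2$ there. Translating each $\Omega_\x$ by $-ta_\x$, we get
\[
\sum_\x\int_{\Omega_\x}\phi\ \leq\ \exp\Big(-\frac{tD^2}{4\sigma^2}\Big)\int\#{\cal Y}(e')\,\phi(e')\,de',\qquad {\cal Y}(e')=\{\x:e'+ta_\x\in\Omega_\x\}.
\]

It remains to bound $\#{\cal Y}(e')$. Let $\x_1,\x_2\in{\cal Y}(e')$. Let $H_1,H_2$ be the objectives for the noise vectors $e'+ta_{\x_1}$ and $e'+ta_{\x_2}$, and let $U_1$ be the subspace in the margin of $\x_1$. With $\delta=A(\x_2-\x_1)$,
\[
2t\|\delta\|^2=[H_1(\x_2)-H_1(\x_1)]+[H_2(\x_1)-H_2(\x_2)]\geq\epsilon\|P_{U_1}^\perp\delta\|^2-2\Delta .
\]
So if $\|\delta\|\leq r$ and $r\geq r_0:=16\sqrt{\Delta/\epsilon}$, then $\|P_{U_1}^\perp\delta\|\leq r/8$.

Measure distances between words by $\|A(\x-\x')\|$. The ball of radius $r$ in $U_1$ is covered by $17^d$ balls of radius $r/8$. Thus the words of ${\cal Y}(e')$ within distance $r$ of $\x_1$ split into at most $17^d$ groups of diameter at most $r/2$. The same argument applies to each group, using any of its members as the new center. Starting from $r=2n$, we reach a radius below $r_0$ after at most $C\log n$ halvings. Hence $\#{\cal Y}(e')\leq e^{Cd\log n}N_A(r_0)$.
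\end{proof}

\step{4. Fourth step -- Creating the margin}
We now show that a successful detector would make the event in Lemma \ref{lem:margin} too likely. Let $K=3+\sqrt\alpha$.

\begin{theorem}[General bound for $k$ iterations]\label{thm:main}
Let $\cX$ be a finite subset of the unit ball containing $\x_{sol}$. Let $0<\sigma\leq n$, $1\leq k\leq n$, $0<\epsilon\leq1/2$, $N\geq1$ and $n^{-5}\leq\Delta\leq D^2/16$. For a $k$-iteration detector, let ${\cal E}$ be the event that
\[
H(\hat\x)\leq\min_\cX H+\Delta,\qquad\|A(\hat\x-\x_{sol})\|\geq D,\qquad\|G\|\leq K\sqrt n,\qquad N_A\big(33\sqrt{\Delta/\epsilon}\big)\leq N .
\]
Then
\begin{equation}\label{eq:main}
\mP({\cal E})^4\leq N\exp\left(Ck^2\log^2n+Ckn\epsilon^2-c\,\epsilon D^2/\sigma^2\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $\cR$ be the set of matrices $G=[A\ \vv]$ such that $\|A\|\leq n$, $N_A(16\sqrt{2\Delta/\epsilon})\leq N$, and some $\x$ with $\|A(\x-\x_{sol})\|\geq D/\sqrt2$ has an $(\epsilon,2k+3,2\Delta)$-margin. This set does not depend on the detector. By Lemma \ref{lem:margin},
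\begin{equation}\label{eq:R}
\mP(G\in\cR)\leq N\exp(Ck\log n-c\,\epsilon D^2/\sigma^2).
\end{equation}

Condition on the pair $(\hat\x,\omega)$ of Theorem \ref{thm:state}. Let $\cS$ be the set of $B\in\cB$ for which $G=G_0+B$ and this $\hat\x$ satisfy ${\cal E}$. We may assume $\cS\neq\emptyset$. Then $\|B\|\leq K\sqrt n$ on $\cS$, and $\|G_0\|_F^2\leq(2k+3)K^2n$. Put $s=(1-\epsilon)^{-1/2}\in(1,\sqrt2]$. We claim that
\begin{equation}\label{eq:incl}
G'=[A'\ \vv']:=G_0/s+B'\in\cR\qquad\text{for every }B'\in\cS^+ .
\end{equation}

To see this, pick $B\in\cS$ with $\|B'-B\|<n^{-10}$, and let $G=G_0+B$. The range of $G_0$ lies in $U$. The ranges of $B$ and $B'$ lie in $U^\perp$, and both matrices vanish on $\hat\z=\z(\hat\x)$ and on $\z(\x_{sol})$. For any $\z=\z(\x)$ we have $\|\z\|\leq2n$, and so
\[
s^2\big(\|G'\z\|^2-\epsilon\|P_U^\perp G'\z\|^2\big)=\|G_0\z\|^2+\|B'\z\|^2\geq\|G\z\|^2-\Delta\geq\|G\hat\z\|^2-2\Delta=s^2\|G'\hat\z\|^2-2\Delta .
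\]
Since $P_U^\perp G'\hat\z=0$, we have $P_U^\perp G'\z=P_U^\perp A'(\hat\x-\x)$. Thus $\hat\x$ has the required margin for $G'$. Next, $A'(\hat\x-\x_{sol})=A(\hat\x-\x_{sol})/s$ and $\|A'\|\leq n$. Finally,
\[
\|A'(\x-\x')\|\geq\|A(\x-\x')\|/\sqrt2-2n^{-10},
\]
which gives $N_{A'}(16\sqrt{2\Delta/\epsilon})\leq N_A(33\sqrt{\Delta/\epsilon})\leq N$. This proves (\ref{eq:incl}).

Let $\ell_s(G)=s^{-m(n+1)}\exp((1-s^{-2})\|G\|_F^2/2)$ be the density of the law of $sG$ with respect to the law of $G$. Define
\[
I_1=\int\ell_s(G)1_\cR(G/s)\,\nu_\omega(dG),\qquad I_2=\int\ell_{1/s}(G)\,\nu_\omega(dG).
\]
Averaging over $\omega$ gives $\mE I_1=\mP(G\in\cR)$ and $\mE I_2=1$. For fixed $\omega$, a change of scale in $\cB$ and (\ref{eq:incl}) give
\[
I_1\geq a(s)\int_{\cS^+}p(sB)\,\gamma(dB),\qquad I_2=a(1/s)\int p(B/s)\,\gamma(dB),
\]
where $a(s)=s^{\dim\cB-m(n+1)}\exp((1-s^{-2})\|G_0\|_F^2/2)$. The terms of first order in $\epsilon$ cancel in the product:
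\[
a(s)a(1/s)=\exp\big(-(s-1/s)^2\|G_0\|_F^2/2\big)\geq e^{-Ckn\epsilon^2}.
\]
Lemma \ref{lem:scale} now yields
\[
\mP({\cal E}\mid\hat\x,\omega)^4\leq\exp(Ck^2\log^2n+Ckn\epsilon^2)\,I_1I_2 .
\]
Take fourth roots and expectations. Since $\mE(I_1I_2)^{1/4}\leq(\mE I_1\,\mE I_2)^{1/4}$, the bound (\ref{eq:R}) gives (\ref{eq:main}).
\end{proof}

\section{Exact ML -- the number of iterations}
\label{sec:ml}

We return to the binary $\cX$. It is convenient to rescale:
\[
\theta=\sqrt n\,\x_{sol},\qquad\Phi=[\phi_1\cdots\phi_n]=A/\sqrt m,\qquad w=\vv/\sqrt\rho,\qquad E=\Phi^T\Phi-I .
\]
Then $\y'=\sqrt{n/m}\,\y=\Phi\theta+w$. Given $w$, the variables $h_i=-\theta_i\phi_i^Tw$ are independent $N(0,\|w\|^2/m)$. If $\x$ is obtained from $\x_{sol}$ by flipping the bits in $S$, then
\begin{equation}\label{eq:flip}
H(\x_{sol})-H(\x)=\frac{4m}n\Big(\sum_{i\in S}h_i-\Big\|\sum_{i\in S}\theta_i\phi_i\Big\|^2\Big).
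\end{equation}

We use two standard estimates. First, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:pack}
\|G\|\leq K\sqrt n,\qquad\|A(\x-\x')\|^2\geq c_0\,d_H(\x,\x')\quad\text{for all }\x,\x'\in\cX,
\end{equation}
for some $c_0=c_0(\alpha)>0$. The second inequality follows from $\mP(\chi_m^2\leq tm)\leq(et)^{m/2}$ and a union bound over the at most $3^n$ differences $\x-\x'$. Second, the usual singular value bounds for Gaussian matrices \cite{Ver} and a union bound show that, with probability $1-o(1)$,
\begin{equation}\label{eq:rip}
\|E_{SS}\|\leq C\sqrt{|S|\log(en/|S|)/n}\qquad\text{for all nonempty }S\subseteq\{1,\dots,n\}.
\end{equation}

\subsection{Exact ML -- fixed SNR}

\begin{theorem}[Fixed SNR]\label{thm:fixed}
For every $\alpha,\sigma>0$ there is $c>0$ such that the following holds for all large $n$ and all $1\leq k\leq c(n/\log^2n)^{1/3}$. For every $k$-iteration detector, with probability at least $1-e^{-cn/k}$,
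\[
d_H(\hat\x,\x_{ML})\geq\frac{cn}{k\log2k}\qquad\text{and}\qquad H(\hat\x)-H(\x_{ML})\geq\frac{cn}{k^2\log2k}.
\]
This remains true if the detector also receives up to $cn/k$ bits of arbitrary side information about $(A,\y)$.
\end{theorem}
\begin{proof}
Constants may now depend on $\sigma$. On (\ref{eq:pack}) we have $\|\Phi\|^2\leq C_1$. With probability at least $1-e^{-cn}$, the set $S=\{i:h_i\geq C_1+1\}$ has at least $cn$ elements. Then (\ref{eq:flip}) gives $H(\x_{sol})-H(\x_{ML})\geq c_1n$. For every $\x$,
\[
H(\x_{sol})-H(\x)\leq2\sigma\|\vv\|\,\|A(\x-\x_{sol})\| .
\]
So every $\x$ with $H(\x)\leq H(\x_{ML})+c_1n/2$ satisfies $\|A(\x-\x_{sol})\|^2\geq c_2n=:D^2$.

In Theorem \ref{thm:main} take $\epsilon=c_3/k$, with $c_3$ so small that the last two terms in the exponent of (\ref{eq:main}) sum to at most $-c_4n/k$. Take $\Delta=c_5n/(k^2\log2k)$. By (\ref{eq:pack}), we may take for $N$ the size of a Hamming ball of radius $\delta n$, where $\delta=Cc_5/(k\log2k)$. For small $c_5$,
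\[
\log N\leq n\delta\log(e/\delta)\leq c_4n/(4k).
\]
The restriction on $k$ gives $Ck^2\log^2n\leq c_4n/(4k)$. Hence
\begin{equation}\label{eq:gap}
\mP\big(H(\hat\x)\leq H(\x_{ML})+\Delta\big)\leq e^{-c_4n/(8k)}+e^{-cn}\leq e^{-c_6n/k}.
\end{equation}

Next, modify the detector so that it outputs a uniformly random word within Hamming distance $c_7n/(k\log2k)$ of $\hat\x$. For small $c_7$ there are at most $e^{c_6n/(2k)}$ such words. Applying (\ref{eq:gap}) to the modified detector shows that $\x_{ML}$ is among them with probability at most $e^{-c_6n/(2k)}$.

Finally, $L$ bits of side information can be guessed at random, which costs a factor $2^L$ in these bounds. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Exact ML -- SNR below $\log n$}

\begin{theorem}[Below the threshold]\label{thm:below}
Fix $\alpha>0$, $0<\beta<1$ and $\iota>0$, and let $\rho=\beta\log n$. Uniformly over $k$-iteration detectors with $1\leq k\leq n^{(1-\beta)/3-\iota}$, we have $\mP(\hat\x=\x_{ML})\to0$.
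\end{theorem}
\begin{proof}
Fix a small $a>0$. With probability $1-o(1)$ we have $\max_ih_i\leq C$, and $S=\{i:h_i\geq1+a\}$ has size $n^{1-\beta(1+a)^2/2+o(1)}$. By (\ref{eq:flip}) and (\ref{eq:rip}), flipping $S$ lowers $H$ by at least $ca|S|$. By (\ref{eq:flip}) again, flipping any $d$ bits lowers $H$ by at most $Cd$. For small enough $a$ it follows that
\[
d_H(\x_{ML},\x_{sol})\geq nq,\qquad q=n^{-\beta/2-\iota}.
\]

In Theorem \ref{thm:main} take $D^2=c_0nq$, $\Delta=n^{-5}$ and $\epsilon=c'q/k$ with a small constant $c'$. By (\ref{eq:pack}) we may take $N=1$. Since $D^2/\sigma^2\geq nq$, the exponent in (\ref{eq:main}) is at most $Ck^2\log^2n-cnq^2/k$. This tends to $-\infty$, because $nq^2/k^3\geq n^\iota$.
\end{proof}

\subsection{Exact ML -- SNR above $\log n$}

Now let $\alpha>1/2$ and $\rho=\beta\log n$ with $\beta>1$. We use one regularized box relaxation, followed by classical parallel interference cancellation \cite{VA}. With $\mu=\rho^{-1/2}$, let
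\begin{equation}\label{eq:alg}
\tilde b=\arg\min_{b\in[-1,1]^n}\|\y'-\Phi b\|^2+\mu\|b\|^2,\qquad b^0={\rm clip}(2\tilde b),\qquad b^{t+1}=\sign f(b^t).
\end{equation}
Here ${\rm clip}$ is the projection onto $[-1,1]^n$, and
\[
f(b)=b+\Phi^T(\y'-\Phi b)=u+E(\theta-b),\qquad u=\theta+\Phi^Tw .
\]
An \emph{error} of $b$ is an index $i$ with $b_i\neq\theta_i$. All estimates below hold with probability $1-o(1)$, and constants may depend on $\alpha$ and $\beta$.

\step{1. First step -- Reaching $n^{1-c}$ errors}
We use a leave-one-out argument; see \cite{HL} for such an analysis of the unregularized box relaxation. Gordon's theorem \cite{Gor} says that, for a subset of the unit sphere with Gaussian width $W$, the minimum of $\|Az\|$ over it is at least $\sqrt{m-1}-W-t$ with probability at least $1-e^{-t^2/2}$. For the unit vectors of an orthant, $W\leq\sqrt{n/2}$. Since $\alpha>1/2$, we get $\|\Phi z\|\geq c\|z\|$ whenever $\theta_iz_i\geq0$ for all $i$.

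Let $z=\theta-\tilde b$. Comparing the objective at $\tilde b$ and at $\theta$ gives $\|\Phi z\|^2\leq2\|w\|\|\Phi z\|+2\mu\sqrt n\|z\|$. Hence $\|z\|\leq C\mu\sqrt n$. Define $z^{(i)}$ in the same way from the program with the extra constraint $b_i=\theta_i$. It obeys the same bound and is independent of $\phi_i$. Let $\delta$ be $z-z^{(i)}$ with its $i$-th entry set to zero. Adding the optimality inequalities of the two programs in the other coordinates gives
\[
\|\Phi\delta\|^2+\mu\|\delta\|^2\leq|z_i|\,\|\phi_i\|\,\|\Phi\delta\|,
\]
so $\|z-z^{(i)}\|\leq C\mu^{-1/2}$.

Let $e=\theta-b^0$, and define $e^{(i)}$ likewise from $z^{(i)}$. An entry $e_j$ vanishes if $|z_j|\leq1/2$, and similarly for $e^{(i)}$. So both vectors have at most $C\mu^2n$ nonzero entries and norm at most $C\mu\sqrt n$. Also $\|e-e^{(i)}\|\leq C\mu^{-1/2}$ and $e^{(i)}_i=0$. By (\ref{eq:rip}),
\[
f_i(b^0)=\theta_i+\phi_i^T(w+\Phi e^{(i)})+O\big(\sqrt{\mu\log(1/\mu)}\big).
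\]
The vector $w+\Phi e^{(i)}$ is independent of $\phi_i$. When its norm is at most $C\mu\sqrt n$, the middle term exceeds $1/2$ in modulus with conditional probability at most $2e^{-c\rho}$. By Markov's inequality, $b^1$ has at most $n^{1-c}$ errors.

\step{2. Second step -- Confining the errors}
Since $\beta>1$, there are small constants $\iota,\kappa>0$ such that $T_0=\{i:\theta_iu_i\leq\iota\}$ has at most $n^{1/2-3\kappa}$ elements. Suppose a sign vector $b$ has at most $d=o(n)$ errors, and a sign vector $b'$ satisfies $b_i'f_i(b)\geq-\iota/2$ for all $i$. At each error $i\notin T_0$ of $b'$ we have $|(E(\theta-b))_i|\geq\iota/2$. By (\ref{eq:rip}), any set of at most $d$ such indices has size at most $Cd^2\log(en/d)/n=o(d)$. Therefore
\begin{equation}\label{eq:contract}
\#\{\text{errors of }b'\text{ outside }T_0\}\leq Cd^2\log(en/d)/n .
\end{equation}
After boundedly many steps, $b^t$ thus has at most $2n^{1/2-3\kappa}$ errors. The right side of (\ref{eq:contract}) is then below one, so all later iterates have their errors in $T_0$.

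The same holds for $b^*=\sqrt n\,\x_{ML}$. Indeed, $b^*$ has $o(n)$ errors, by (\ref{eq:pack}) and $\|A(\x_{ML}-\x_{sol})\|\leq2\sigma\|\vv\|$. Optimality against single flips gives $b_i^*f_i(b^*)\geq-E_{ii}$. So (\ref{eq:contract}) applies with $b=b'=b^*$. It shows first that $b^*$ has at most $2|T_0|$ errors, and then that all of them lie in $T_0$.

\step{3. Third step -- Fixing the remaining bits}
Let $g=\Phi^Tw/\|w\|$ and $\tilde E=E-gg^T$. Given $w$, the matrix $\tilde E$ is independent of $u$. Put $\eta=(\log n)/\sqrt n$. The entries of $E$ and $g$ are $O(\sqrt{\log n/n})$, so $|\tilde E_{ij}|\leq\eta/2$. Restart the clock at the end of the second step. Then both the iterates $b^t$ and the constant sequence $b^*$ have their errors in $T_0$ and satisfy
\begin{equation}\label{eq:approx}
b_i^{t+1}\big(u+\tilde E(\theta-b^t)\big)_i\geq-\eta\qquad\text{for all }i\text{ and }t .
\end{equation}
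We show that all such sequences reach the same vector $\bar b$ in boundedly many steps.

Set $\bar b_i=\theta_i$ outside $T_0$, and let $r_t=\max(n^{-\kappa(t+1)},2\eta)$. In round $t\geq0$, compute for each $i\in T_t$
\[
\psi_i^t=u_i+\sum_{j\notin T_t}\tilde E_{ij}(\theta_j-\bar b_j).
\]
If $|\psi_i^t|>r_t$, set $\bar b_i=\sign\psi_i^t$. Let $T_{t+1}$ consist of the other indices of $T_t$.

Given $w$, $\tilde E$ and $T_0$, the $u_i$ with $i\in T_0$ are independent truncated Gaussians with densities at most $C\log n$. On the event $i\in T_t$, the sum in $\psi_i^t$ equals its value in the modified process where $i$ is never assigned. That process does not use $u_i$. Hence the conditional mean of $|T_{t+1}|$ is at most $C|T_0|r_t\log n$. By Markov's inequality,
\[
|T_{t+1}|\leq n^{1/2-2\kappa}r_t\qquad\text{for all }t\leq1/\kappa .
\]
It follows that $\eta|T_t|\leq r_t/2$ in all these rounds, and that $T_{t+1}=\emptyset$ for $t=\lfloor1/\kappa\rfloor$.

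Suppose a sequence satisfying (\ref{eq:approx}) agrees with $\bar b$ outside $T_t$ from time $t$ on. At those times, for $i\in T_t\setminus T_{t+1}$, the bracket in (\ref{eq:approx}) is within $r_t/2$ of $\psi_i^t$. So it has the sign $\bar b_i$ and modulus greater than $r_t/2\geq\eta$. The sequence therefore agrees with $\bar b$ outside $T_{t+1}$ from time $t+1$ on. By induction, $b^t=\bar b=b^*$ for $t>1/\kappa$. We have proved the following.

\begin{theorem}[Above the threshold]\label{thm:above}
Fix $\alpha>1/2$ and $\beta>1$, and let $\rho=\beta\log n$. There is $t=t(\alpha,\beta)$ such that the iteration (\ref{eq:alg}) satisfies $\mP(b^t=\sqrt n\,\x_{ML})\to1$. It uses one quadratic program and $2t$ matrix--vector products.
\end{theorem}

\section{Discussion}
\label{sec:disc}

\step{I) Solving the ML problem versus matching its error rate}
Our lower bounds concern the minimizer and the minimum in (\ref{eq:ml}). They do not say that a few iterations must have a worse bit error rate than ML. Nor do they conflict with the simulations in \cite{StoCompl}, since the constant in Theorem \ref{thm:fixed} is small at high SNR. With $n=800$ and a bit error rate near $5\cdot10^{-5}$, as reported there, most blocks contain no error at all. The obstruction appears as $n$ grows at the same SNR. Up to subpolynomial factors, the threshold $\rho=\log n$ is where the ML vector contains $\sqrt n$ errors.

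\step{II) The number of iterations for a given precision}
At fixed SNR and as $n\to\infty$, Theorem \ref{thm:fixed} shows that reaching the optimal value of $H/n$ within a small $\delta$ takes at least $c(\delta\log(1/\delta))^{-1/2}$ iterations. Agreeing with $\x_{ML}$ in all but $\delta n$ bits takes at least $c/(\delta\log(1/\delta))$. So no choice of radii, penalties or initializations within (\ref{eq:call}) gives convergence to the ML solution at a dimension-free geometric rate. By a union bound, the conclusion of Theorem \ref{thm:fixed} also holds with high probability for the best of $e^{cn/(2k)}$ separate runs.

\step{III) What remains open}
At fixed SNR, the number of calls needed for $\x_{ML}$ lies between $c(n/\log^2n)^{1/3}$ and $n$. We have not closed this gap. The exponent $1/3$ comes from balancing $k^2\log^2n$ against $n/k$ in (\ref{eq:main}). We prove no counterpart of Theorem \ref{thm:above} for $\alpha\leq1/2$, and nothing at $\beta=1$. Finally, these are bounds for detectors that access $A$ through (\ref{eq:call}). They do not apply to lifted semidefinite relaxations or to general polynomial-time algorithms.

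\section{Conclusion}
\label{sec:conc}

We asked when a fixed number of convex iterations, the goal set for CLuP in \cite{StoCompl}, can solve the binary Gaussian MIMO ML problem exactly. For detectors of the form (\ref{eq:call}) this is impossible at every fixed SNR, and at $\rho=\beta\log n$ for every $\beta<1$: polynomially many iterations are needed. For $\alpha>1/2$ it is possible at every $\beta>1$.

The lower bounds rest on two facts that do not use the binary alphabet. Exact convex programs leave a Gaussian matrix nearly free to be rescaled outside a low-rank part, and a wrong decision rarely has a margin outside a low-dimensional subspace. Theorem \ref{thm:main} combines them for an arbitrary finite codebook.

\begin{thebibliography}{99}
\small

\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.

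\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.

\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mR^n$. \emph{Math. Res. Lett.}, 8, 2001.

\bibitem{CCPV} M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611, 2025.

\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.

\bibitem{Chat} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem{CMS} K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

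\bibitem{GHLS} S. Gong, B. Huang, S. Li, and M. Sellke. Stable algorithms cannot reliably find isolated perceptron solutions. arXiv:2604.00328, 2026.

\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mR^n$. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

\bibitem{HL} H. Hu and Y. M. Lu. The limiting Poisson law of massive MIMO detection with box relaxation. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.

\bibitem{HS} B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

\bibitem{JO} J. Jald\'en and B. Ottersten. On the complexity of sphere decoding in digital communications. \emph{IEEE Trans. Signal Process.}, 53, 2005.

\bibitem{Pap} D. Papailiopoulos. Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405, 2026.

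\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.

\bibitem{StoCompl} M. Stojnic. Complexity analysis of the Controlled Loosening-up (CLuP) algorithm. arXiv:1909.01190, 2019.

\bibitem{StoIntro} M. Stojnic. Controlled Loosening-up (CLuP) -- achieving exact MIMO ML in polynomial time. arXiv:1909.01175, 2019.

\bibitem{Tian} X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi, and J. Taylor. Selective sampling after solving a convex problem. arXiv:1609.05609, 2016.

\bibitem{VA} M. K. Varanasi and B. Aazhang. Multistage detection in asynchronous code-division multiple-access communications. \emph{IEEE Trans. Commun.}, 38, 1990.

\bibitem{Verdu} S. Verd\'u. Computational complexity of optimum multiuser detection. \emph{Algorithmica}, 4, 1989.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

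\end{thebibliography}

\end{document}
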